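# Optimal Rates for Sampling with Adaptive Variance in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a scalar, state-dependent diffusion coefficient of prescribed mean can accelerate the overdamped Langevin dynamics. For every smooth Gibbs distribution $\pi_G$ on a torus, the optimal relaxation constant is within a factor $39$ of $\inf_\mu\big(\sqrt{C_P(\mu)}+W_2(\pi_G,\mu)\big)^2$, where $C_P$ is the Poincaré constant and $W_2$ is the Wasserstein distance. We then study the multimodal test potential of Engquist, Ren and Yang in dimension $d$, and prove matching upper and lower bounds, uniformly in dimension and temperature. At low temperature, the best coefficient depending only on the value of the potential has relaxation constant $(\frac12+o(1))\,d/\log d$. The best scalar coefficient has relaxation constant of order $\sqrt d$. Beyond explicit threshold dimensions, neither class improves on the Langevin dynamics by more than a constant factor.

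## 1 Introduction

A diffusion that samples a multimodal distribution spends most of its time waiting to cross energy barriers. An old remedy is to strengthen the noise where the target density is small [1]. The diffusion versions of multicanonical sampling [2] and of infinite-switch tempering [3] also take this form after a change of time. For particular tempering algorithms, bounds polynomial in the inverse temperature are now available [4, 5]. Less is known about the limits of the idea itself, especially in high dimensions.

Let $F$ be smooth on the flat torus $\mathbb T^d=(\mathbb R/L\mathbb Z)^d$, and let $\pi_G=Z_G^{-1}e^{-F/\varepsilon}$. Engquist, Ren and Yang [6] study the weighted Wasserstein gradient flows

$$
\partial_t\rho=\nabla\cdot\big(f\rho\,(\nabla F+\varepsilon\nabla\log\rho)\big),\qquad f>0, \tag{1}
$$

which describe the law of $dX_t=(\varepsilon\nabla f-f\nabla F)\,dt+\sqrt{2\varepsilon f}\,dW_t$. Their algorithms use *energy-dependent* weights $f=g\circ F$. The choice $f=1$ gives the overdamped Langevin dynamics, and $f=1/(|\mathbb T^d|\pi_G)$ gives a derivative-free dynamics. They obtain a convergence rate for general $f$, which is exponentially small in $(\max F-\min F)/\varepsilon$. They also exhibit large gains in dimensions one and two, and suggest the method for high-dimensional problems.

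Here we ask for the best rate that any weight can achieve. We fix the time scale by

$$
\int f\,d\pi_G=1. \tag{2}
$$

This prescribes the mean quadratic variation at equilibrium, and both examples above satisfy it. It differs from the normalization in [6], under which the optimal rate over all weights is infinite (Remark 1). We write the spectral gap of (1) as $\varepsilon/\tau$ and call $\tau$ the *relaxation constant*.

The closest earlier works optimize over diffusion matrices. Lelièvre, Pavliotis, Robin, Santet and Stoltz [7] study existence, optimality conditions and a homogenized limit on the torus. Their problem with $p=1$ and the spectral norm is equivalent to ours, because $A\preceq\|A\|I$. Cui, Tong and Zahm [8] solve the trace-normalized problem for moment measures on $\mathbb R^d$ by a Stein kernel, which is in general anisotropic. On graphs, the corresponding problem is that of the fastest mixing Markov process [9]. For scalar weights, the variance of any $1$-Lipschitz function is an immediate lower bound on $\tau$; compare [8, Eq. (22)]. We know of no earlier two-sided estimate of the scalar optimum for general targets with dimension-free constants.

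Our first contribution is such an estimate (Theorem 1). One way to accelerate the dynamics is to transport $\pi_G$ to a distribution on which the ordinary Langevin dynamics mixes quickly. The theorem says that, up to a universal constant, no weight does better than this.

Our second contribution is to compute the optimum for

$$
F(x)=\sum_{i=1}^d\sin^2x_i,\qquad L=q\pi,\qquad q\ge2\ \text{an integer}. \tag{3}
$$

This potential has $q^d$ modes. After rescaling, $d=2$ and $q=4$ give the example in [6, Section 5.2]. Theorems 2 and 3 cover all $d\ge1$ and $0<\varepsilon\le1$. For $d\ge3$ and $\varepsilon\le1/(2\log d)$, the outcome is as follows.

| Dynamics | Order of the relaxation constant |
|---|---|
| Overdamped Langevin | $\varepsilon e^{1/\varepsilon}$ |
| Derivative-free | at least $\varepsilon^2d^{-1}b_\varepsilon^{\,d}$, with $1<b_\varepsilon\asymp\varepsilon^{-1/2}$ |
| Best energy-dependent weight | $d/\log d$ |
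| Best scalar weight | $\sqrt d$ |
| A diagonal matrix with the same mean trace | $O(1)$ |

Section 2 proves the general characterization, and Section 3 treats the potential (3). Section 4 gives lower bounds for contraction of the Kullback–Leibler (KL) divergence and for slightly unequal wells. Section 5 concludes, and the Appendix contains an auxiliary estimate.

## 2 Adaptive Diffusion as Langevin Dynamics plus Transport

### 2.1 The optimization problem

We identify measures with their densities. We write $\nu(u)=\int u\,d\nu$, $\mathcal D_\nu(u)=\int|\nabla u|^2d\nu$ and $\operatorname{sd}=\sqrt{\operatorname{Var}}$. For probability measures $\nu$ and $\mu$, let $\tau(\nu)$ and $C_P(\mu)$ be the least constants such that

$$
\operatorname{Var}_{\pi_G}(u)\le\tau(\nu)\,\mathcal D_\nu(u),\qquad \operatorname{Var}_\mu(u)\le C_P(\mu)\,\mathcal D_\mu(u)\qquad\text{for all }u\in C^1 .
$$

These inequalities extend to complex-valued $u$, and to Lipschitz $u$ when the measures have densities. We use the tensorization of Poincaré inequalities [10] without further comment.

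Under (2), $\nu=f\pi_G$ is a probability density, and (1) reads $\partial_t\rho=\varepsilon\nabla\cdot(\nu\nabla(\rho/\pi_G))$. Its spectral gap is $\varepsilon/\tau(\nu)$, so

$$
\chi^2(\rho_t\|\pi_G)\le e^{-2\varepsilon t/\tau(\nu)}\chi^2(\rho_0\|\pi_G).
$$

If $\rho_0/\pi_G-1$ is a small multiple of an eigenfunction for the gap, both the $\chi^2$ and the KL divergence decay at exactly this rate. A lower bound on $\tau(\nu)$ therefore limits every estimate in either divergence, whatever its prefactor.

Let $\tau_{\rm sc}$ be the infimum of $\tau(\nu)$ over smooth positive probability densities. Let $\tau_{\rm en}$ be the infimum over those that are functions of $F$. Then $\tau_{\rm sc}\le\tau_{\rm en}\le C_P(\pi_G)$. Without (2), any weight $f$ has gap at most $\varepsilon\,\pi_G(f)/\tau_{\rm sc}$, and likewise for $\tau_{\rm en}$.

**Remark 1.** The normalization $\int f^{-1}dx=|\mathbb T^d|$ of [6] does not bound the rate of (1). For small $w$, it admits a smooth weight that equals $1/w$ outside the slab $S=\{0<x_1<w\}$ and satisfies $f\ge cw$ everywhere. Let $\bar u$ be the mean of $u$ on the connected set $S^c$. The Poincaré inequality on $S^c$ gives $\int_{S^c}|u-\bar u|^2\le Cw\int f|\nabla u|^2$. Translating by $we_1$ gives

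$$
\int_S|u-\bar u|^2\le2\int_{S^c}|u-\bar u|^2+2w^2\int|\nabla u|^2\le Cw\int f|\nabla u|^2 .
$$

Since $\pi_G$ is bounded above and below, the gap tends to infinity as $w\to0$.

**Lemma 1.** *(a) Let $\nu_s$ be probability measures and $\alpha$ a positive measure of total mass $A$. Suppose that $\operatorname{sd}_{\pi_G}(u)\le\int\mathcal D_{\nu_s}(u)^{1/2}\alpha(ds)$ for all $u\in C^1$. Then $\nu=A^{-1}\int\nu_s\,\alpha(ds)$ satisfies $\tau(\nu)\le A^2$.*

*(b) Every Borel probability measure $\nu$ satisfies $\tau(\nu)\ge\tau_{\rm sc}$.*

*Proof.* Part (a) is the Cauchy–Schwarz inequality. For (b), let $G_s$ be the law on $\mathbb T^d$ of $\xi\sim\mathcal N(0,sI)$. Conditioning on $\xi$ and using the Gaussian Poincaré inequality, we get

$$
\operatorname{Var}_{\pi_G*G_s}(u)\le\tau(\nu)\,\mathcal D_{\nu*G_s}(u)+s\,\mathcal D_{\pi_G*G_s}(u).
$$

The right side equals $(\tau(\nu)+s)\mathcal D_{\nu'}(u)$ for a smooth positive probability density $\nu'$. As $s\to0$ we have $\pi_G\le(1+o(1))\,\pi_G*G_s$ uniformly, and the same comparison holds for variances. Hence $\tau(\nu')\le\tau(\nu)+o(1)$. ∎

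### 2.2 A dimension-free characterization

Define

$$
K(\pi_G)=\inf_\mu\Big(\sqrt{C_P(\mu)}+W_2(\pi_G,\mu)\Big)^2,
$$

where $\mu$ ranges over all Borel probability measures on $\mathbb T^d$.

**Theorem 1.** *For every $d$, $L$, $\varepsilon$ and smooth $F$,*

$$
\tfrac1{39}\,K(\pi_G)\le\tau_{\rm sc}\le K(\pi_G).
$$

The upper bound places conductivity along transport paths, an idea familiar from mass optimization [11]. The main point is the lower bound. It recovers a suitable $\mu$ from an arbitrary weight, using the classical ground-state transform.

*Proof.* **Upper bound.** Fix $\mu$ and put $W=W_2(\pi_G,\mu)$. If $W=0$, take $\nu=\pi_G$. Otherwise let $(X,Y)$ be an optimal coupling, and let $(X_s)_{0\le s\le1}$ be a constant-speed shortest path from $X$ to $Y$. Define a probability measure $\beta$ by

$$
\beta(h)=W^{-2}\,\mathbb E\Big[|X-Y|^2\int_0^1h(X_s)\,ds\Big].
$$

Then $\mathbb E|u(X)-u(Y)|^2\le W^2\mathcal D_\beta(u)$, and hence

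$$
\operatorname{sd}_{\pi_G}(u)\le\sqrt{C_P(\mu)}\;\mathcal D_\mu(u)^{1/2}+W\,\mathcal D_\beta(u)^{1/2}.
$$

Lemma 1 gives $\tau_{\rm sc}\le(\sqrt{C_P(\mu)}+W)^2$.

**Lower bound.** Fix a smooth positive $\nu$, and put $\tau=\tau(\nu)$ and $\kappa=1/(2\tau)$.

*Step 1: construction of $\mu$.* Minimize $\mathcal D_\nu(\psi)+\kappa\,\nu(\psi^2)$ subject to $\pi_G(\psi^2)=1$. This is a principal eigenvalue problem for a uniformly elliptic operator, so there is a smooth positive minimizer $\psi$. Testing with the constant $1$ shows that the minimum $\kappa'$ is at most $\kappa$. The Euler–Lagrange equation is

$$
\int\nabla\psi\cdot\nabla h\,d\nu+\kappa\,\nu(\psi h)=\kappa'\,\pi_G(\psi h)\qquad\text{for all }h\in H^1. \tag{4}
$$

We have $\operatorname{Var}_{\pi_G}(\psi)\le\tau\mathcal D_\nu(\psi)\le\frac12$. Since $\pi_G(\psi^2)=1$, this gives

$$
\operatorname{sd}_{\pi_G}(\psi)\le\pi_G(\psi). \tag{5}
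$$

Set $\mu=\psi^2\nu/\nu(\psi^2)$.

*Step 2: the Poincaré constant of $\mu$.* For real Lipschitz $u$, put $c_u=\pi_G(u\psi)/\pi_G(\psi)$ and $v=u-c_u$. Combine the identity

$$
\psi^2|\nabla v|^2=|\nabla(v\psi)|^2-\nabla\psi\cdot\nabla(v^2\psi)
$$

with (4) for $h=v^2\psi$. This yields

$$
\int\psi^2|\nabla u|^2d\nu=\mathcal D_\nu(v\psi)-\kappa'\pi_G(v^2\psi^2)+\kappa\,\nu(v^2\psi^2).
$$

Because $\pi_G(v\psi)=0$, we have $\mathcal D_\nu(v\psi)\ge2\kappa\,\pi_G(v^2\psi^2)$. The first two terms on the right thus have a nonnegative sum, and

$$
\mu\big((u-c_u)^2\big)\le2\tau\,\mathcal D_\mu(u). \tag{6}
$$

In particular, $C_P(\mu)\le2\tau$.

*Step 3: a common center for Lipschitz functions.* Let $u$ be $1$-Lipschitz. By (5),

$$
|c_u-\pi_G(u)|=\frac{|\operatorname{Cov}_{\pi_G}(u,\psi)|}{\pi_G(\psi)}\le\operatorname{sd}_{\pi_G}(u)\le\sqrt\tau .
$$

Together with (6), this shows that $u-c_u$ has norm at most $\sqrt{2\tau}$ in both $L^2(\pi_G)$ and $L^2(\mu)$. Suppose that $u$ vanishes on a set of mass at least $\frac12$ for one of these two measures. Then $|c_u|\le2\sqrt\tau$, and so

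$$
\max\big\{\|u\|_{L^2(\pi_G)},\|u\|_{L^2(\mu)}\big\}\le(2+\sqrt2)\sqrt\tau. \tag{7}
$$

*Step 4: the transport cost.* By Kantorovich duality [12], there are continuous functions $a,b$ with $a(x)-b(y)\le|x-y|^2$ everywhere, and with equality almost surely under an optimal coupling $(X,Y)$ of $\pi_G$ and $\mu$. Let $m_0$ be a median of $b(Y)$, and put

$$
A=\{a\ge m_0\},\qquad B=\{b\le m_0\}.
$$

Then $\mu(B)\ge\frac12$. Since $a(X)\ge b(Y)$ almost surely, also $\pi_G(A)\ge\frac12$. The constraint on $a$ and $b$ implies

$$
a\le m_0+\operatorname{dist}(\cdot,B)^2,\qquad b\ge m_0-\operatorname{dist}(\cdot,A)^2 .
$$

Applying (7) to the two distance functions, we find

$$
W_2^2(\pi_G,\mu)=\pi_G(a)-\mu(b)\le2(2+\sqrt2)^2\,\tau .
$$

With Step 2, this gives $K(\pi_G)\le(2+3\sqrt2)^2\tau<39\,\tau$. ∎

### 2.3 Product distributions

Scalar weights do not tensorize, since independent adaptive diffusions in the coordinates have a non-scalar diffusion matrix. Theorem 1 nevertheless reduces the problem for a product to one dimension.

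**Corollary 1.** *Let $\pi_G=p^{\otimes d}$. Then $K_d/39\le\tau_{\rm sc}\le K_d$, where*

$$
K_d=\inf_{\mu\in\mathcal P(\mathbb T)}\Big(\sqrt{C_P(\mu)}+\sqrt d\;W_2(p,\mu)\Big)^2 .
$$

*For fixed $p$, the quantity $K_d$ is nondecreasing in $d$ and converges to the Langevin relaxation constant $C_P(p)$.*

*Proof.* Product measures $\mu^{\otimes d}$ show that $K(\pi_G)\le K_d$. Conversely, the marginals of any $\mu\in\mathcal P(\mathbb T^d)$ satisfy $C_P(\mu_i)\le C_P(\mu)$ and $\sum_iW_2^2(p,\mu_i)\le W_2^2(\pi_G,\mu)$. Choosing the marginal closest to $p$ gives $K_d\le K(\pi_G)$.

Monotonicity and the bound $K_d\le C_P(p)$ are clear. This bound forces near-minimizers to converge weakly to $p$ as $d\to\infty$. The limit follows because $C_P$ is weakly lower semicontinuous. ∎

## 3 Optimal Convergence for a Multimodal Potential

From now on $F$ is given by (3) and $0<\varepsilon\le1$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $q$. Put

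$$
V(x)=\sin^2x,\qquad p_t=Z_t^{-1}e^{-V/t},\qquad R(t)=\int_{\mathbb T}\frac{dx}{p_t}=Z_t^2e^{1/t}.
$$

For $0<t\le1$ we have $Z_t\asymp\sqrt t$, and so $R(t)\asymp te^{1/t}$.

On the circle, the variance of a real function under any probability measure satisfies

$$
\operatorname{Var}(u)\le\tfrac14(\operatorname{osc}u)^2\le\tfrac1{16}\Big(\int|u'|\,dx\Big)^2\le\tfrac1{16}\Big(\int\frac{dx}\mu\Big)\mathcal D_\mu(u) \tag{8}
$$

for every positive density $\mu$.

We call $\phi\in C^1(\mathbb R)$ a *phase* if $\phi(x+\pi)=\phi(x)+2\pi/q$. Then $e^{i\phi}$ is a function on $\mathbb T$, and it is orthogonal to every $\pi$-periodic function. The phase with $\phi'=2\pi/(R(t)p_t)$, together with (8), gives

$$
\frac{R(t)}{4\pi^2}\le C_P(p_t^{\otimes d})\le\frac{R(t)}{16}. \tag{9}
$$

The Langevin relaxation constant is therefore of order $\varepsilon e^{1/\varepsilon}$ in every dimension.

### 3.1 The best scalar weight

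**Theorem 2.** *For all $d\ge1$ and $0<\varepsilon\le1$,*

$$
\tau_{\rm sc}\asymp\varepsilon\sqrt d\;\log\Big(1+\frac{e^{1/\varepsilon}}{\sqrt d}\Big).
$$

*Proof.* By Corollary 1, it suffices to estimate $K_d$ for $p=p_\varepsilon$. Put $M=e^{1/\varepsilon}/\sqrt d$, and let $z(x)\in[0,\pi/2]$ be the distance from $x$ to the nearest maximum of $V$. Then

$$
p(x)\asymp\frac{1}{M\sqrt{d\varepsilon}}\;e^{\sin^2z(x)/\varepsilon}. \tag{10}
$$

*Upper bound for $M\ge1$.* Choose $\ell\in(0,\pi/2]$ so that $I=\{z\le\ell\}$ has $p$-mass $d^{-1/2}$. Let $\mu$ equal $p$ outside $I$, and let it equal the constant $(2q\ell\sqrt d)^{-1}$ on $I$. The set $I$ consists of $2q$ intervals of length $\ell$, each with the same mass under $p$ and $\mu$. Hence

$$
d\,W_2^2(p,\mu)\le\sqrt d\,\ell^2 .
$$

Since $p$ increases with $z$, its value at $z=\ell$ is at least $(2q\ell\sqrt d)^{-1}$. For $\ell\le z\le\pi/2$ we also have

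$$
\sin^2z-\sin^2\ell=\sin(z-\ell)\sin(z+\ell)\ge\sin^2(z-\ell).
$$

It follows that

$$
\int\frac{dx}\mu\le(2q)^2\ell\sqrt d\,\Big(\ell+\int_0^{\pi/2}e^{-\sin^2y/\varepsilon}dy\Big)\le C\sqrt d\,(\ell^2+\varepsilon).
$$

By (8), $K_d\le C\sqrt d\,(\ell^2+\varepsilon)$. The definition of $\ell$ and (10) give $\int_0^{\ell/\sqrt\varepsilon}e^{4y^2/\pi^2}dy\le CM$. Thus $\ell^2\le C\varepsilon\log(1+M)$, which proves the upper bound.

*Lower bound for $M\ge1$.* Now set $\ell^2=\frac\varepsilon2\log(1+M)$, so that $\ell<1$, and put $\gamma=(\ell-z)_+$. By (10) and the inequality $y\le e^{y^2}$,

$$
p(\gamma^2)\le\frac{C\ell^2}{M\sqrt d}\cdot\frac\ell{\sqrt\varepsilon}\,e^{\ell^2/\varepsilon}\le\frac{C\ell^2(1+M)}{M\sqrt d}\le\frac{C\ell^2}{\sqrt d}.
$$

Let $\mu\in\mathcal P(\mathbb T)$ and $W=W_2(p,\mu)$. If $W\ge\ell d^{-1/4}/(2\pi)$, then $dW^2\ge c\sqrt d\,\ell^2$.

Otherwise, consider the phase with $\phi'=2\pi\gamma/(q\ell^2)$. The function $u=e^{i\phi}$ is $(\pi/\ell)$-Lipschitz and has $p(u)=0$. So $|\mu(u)|\le\frac12$ and $\operatorname{Var}_\mu(u)\ge\frac34$. Since $\gamma$ is $1$-Lipschitz,

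$$
\mathcal D_\mu(u)\le\frac{\pi^2}{\ell^4}\Big(\sqrt{p(\gamma^2)}+W\Big)^2\le\frac C{\ell^2\sqrt d}.
$$

Hence $C_P(\mu)\ge c\sqrt d\,\ell^2$. The two cases together give $K_d\ge c\sqrt d\,\ell^2$.

*The case $M<1$.* Here the claim is that $K_d\asymp\varepsilon e^{1/\varepsilon}$. The upper bound follows from (9). For the lower bound, put $d_1=\lfloor e^{2/\varepsilon}\rfloor\le d$. The case already proved gives $K_d\ge K_{d_1}\ge c\,\varepsilon\sqrt{d_1}\ge c\,\varepsilon e^{1/\varepsilon}$. ∎

### 3.2 The best energy-dependent weight

The next lower bound applies to every profile $g$. The profile need not be monotone, and it may be tuned to $F$, $d$ and $\varepsilon$.

**Theorem 3.** *For all $d\ge1$ and $0<\varepsilon\le1$,*

$$
\tau_{\rm en}\asymp\min_{\varepsilon\le\theta\le1}\Big\{\theta e^{1/\theta}+d\big(\sqrt\theta-\sqrt\varepsilon\big)^2\Big\}. \tag{11}
$$

*If $d\to\infty$ and $\varepsilon\log d\to a\in[0,1)$, then*

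$$
\tau_{\rm en}=(1+o(1))\,(1-\sqrt a)^2\,\frac d{2\log d}. \tag{12}
$$

*Both upper bounds are achieved by weights for which $f\pi_G$ is a mixture of Gibbs distributions of $F$.*

For the upper bound we split the variance over the wells and control differences of means by transport, in the manner of Menz and Schlichting [13].

*Proof.* Put $m(t)=p_t(V)$. The functions $m(t)/t$ and $m'(t)=\operatorname{Var}_{p_t}(V/t)$ are continuous and positive on $(0,1]$. By Laplace's method, both tend to $\frac12$ as $t\to0$. In particular, both are bounded above and below.

*Step 1: the speed of the Gibbs curve.* Let $w_t$ be the odd $\pi$-periodic function given on $[0,\pi/2]$ by

$$
w_t(x)=\frac1{t^2p_t(x)}\int_x^{\pi/2}(V-m(t))\,p_t\,dy .
$$

It vanishes at $0$ and $\pi/2$, and it solves $\partial_tp_t+(w_tp_t)'=0$. We claim that $v_t^2:=p_t(w_t^2)$ satisfies

$$
t\,v_t^2\le C\quad\text{on }(0,1],\qquad t\,v_t^2\to\tfrac18\quad\text{as }t\to0. \tag{13}
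$$

Put $V_t(y)=V(\sqrt t\,y)/t$ for $0\le y\le\pi/(2\sqrt t)$. This function is increasing and is at least $4y^2/\pi^2$. We have

$$
\sqrt t\,w_t(\sqrt t\,y)=e^{V_t(y)}\int_y^{\pi/(2\sqrt t)}\Big(V_t(s)-\frac{m(t)}t\Big)e^{-V_t(s)}\,ds .
$$

The integrand is bounded in absolute value by $Ce^{-3V_t(y)/4}e^{-V_t(s)/8}$. The whole expression is therefore bounded by $Ce^{V_t(y)/4}$, and as $t\to0$ it converges to

$$
e^{y^2}\int_y^\infty(s^2-\tfrac12)e^{-s^2}ds=\frac y2 .
$$

Square and integrate against the normalized density proportional to $e^{-V_t}$. Dominated convergence gives (13).

*Step 2: an upper bound.* Let $\nu_t=p_t^{\otimes d}$, and let $Q_k=\pi k+[-\pi/2,\pi/2]^d$ for $k\in(\mathbb Z/q\mathbb Z)^d$. Every cell has $\nu_t$-mass $q^{-d}$. Since $p_t$ decreases on $[0,\pi/2]$,

$$
\int_0^{\pi/2}|h(x)-h(0)|^2p_t(x)\,dx\le\int_0^{\pi/2}x\int_0^x|h'(y)|^2p_t(y)\,dy\,dx\le\frac{\pi^2}8\int_0^{\pi/2}|h'|^2p_t .
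$$

By symmetry and tensorization, $\nu_t(\cdot\mid Q_k)$ has Poincaré constant at most $\pi^2/8$.

Fix $u\in C^1$. Regard $U_t(k)=\nu_t(u\mid Q_k)$ as a random variable with $k$ uniform. Integration by parts on a cell produces no boundary term, so

$$
\partial_tU_t(k)=\nu_t\Big(\sum_iw_t(x_i)\,\partial_iu\;\Big|\;Q_k\Big).
$$

The Cauchy–Schwarz inequality gives $\|\partial_tU_t\|_{L^2}\le\sqrt d\,v_t\,\mathcal D_{\nu_t}(u)^{1/2}$. For $\theta\in[\varepsilon,1]$, we also have

$$
\operatorname{sd}(U_\varepsilon)\le\operatorname{sd}(U_\theta)+\int_\varepsilon^\theta\|\partial_tU_t\|_{L^2}\,dt,\qquad \operatorname{sd}(U_\theta)\le\operatorname{sd}_{\nu_\theta}(u).
$$

Decomposing the variance over the cells and using (9), we obtain

$$
\operatorname{sd}_{\pi_G}(u)\le\frac\pi{\sqrt8}\,\mathcal D_{\nu_\varepsilon}(u)^{1/2}+\frac{\sqrt{R(\theta)}}4\,\mathcal D_{\nu_\theta}(u)^{1/2}+\sqrt d\int_\varepsilon^\theta v_t\,\mathcal D_{\nu_t}(u)^{1/2}dt .
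$$

Any mixture of these $\nu_t$ is a smooth positive function of $F$. Lemma 1(a) therefore yields

$$
\sqrt{\tau_{\rm en}}\le\frac\pi{\sqrt8}+\frac{\sqrt{R(\theta)}}4+\sqrt d\int_\varepsilon^\theta v_t\,dt. \tag{14}
$$

*Step 3: a lower bound.* Let $\nu$ be a function of $F$, let $\theta\in(\varepsilon,1]$, and let $d\ge d_0$, with $d_0$ as in Lemma 2 of the Appendix. The function $r=\sqrt F$ is $1$-Lipschitz. Put $r_t=\sqrt{d\,m(t)}$ and

$$
\ell=r_\theta-r_\varepsilon\asymp\sqrt d\,(\sqrt\theta-\sqrt\varepsilon).
$$

Let $\chi(r)$ equal $1$ for $r\le r_\varepsilon$, vanish for $r\ge r_\theta$, and be linear in between. With the phase given by $\phi'=2\pi/(R(\theta)p_\theta)$, set

$$
u(x)=e^{i\phi(x_1)}\,\chi(r(x)).
$$

We have $\pi_G(|r-r_\varepsilon|)\le\operatorname{sd}_{\pi_G}(F)/r_\varepsilon\le C\sqrt\varepsilon$. Since $\pi_G(u)=0$, this gives

$$
\operatorname{Var}_{\pi_G}(u)=\pi_G(\chi^2)\ge(1-C/\ell)_+^2 .
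$$

Moreover,

$$
|\nabla u|^2\le\ell^{-2}+\phi'(x_1)^2\,\mathbf 1_{\{F<d\,m(\theta)\}} .
$$

Each energy in $(0,d\,m(\theta))$ has the form $d\,m(t)$ with $t<\theta$. Conditioning on $F$ and applying Lemma 2, we bound the $\nu$-mean of the last term by $2\sup_{t\le\theta}p_t(\phi'^2)$. Since $\phi'^2$ is an increasing function of $V$,

$$
\partial_t\,p_t(\phi'^2)=t^{-2}\operatorname{Cov}_{p_t}(\phi'^2,V)\ge0 .
$$

The supremum is therefore $p_\theta(\phi'^2)=4\pi^2/R(\theta)$, and we conclude that

$$
\tau_{\rm en}\ge\frac{(1-C/\ell)_+^2}{\ell^{-2}+8\pi^2/R(\theta)}. \tag{15}
$$

*Step 4: choice of $\theta$.* Let $S$ be the minimum in (11). By (13) and (14), $\tau_{\rm en}\le CS$.

The test function $e^{2ix_1/q}$ shows that $\tau_{\rm en}\ge1$. For the lower bound we may thus assume that $S$ exceeds a large constant. Since $S\le e+d(1-\sqrt\varepsilon)^2$, we then have $d\ge d_0$, and the two terms in (11) are equal at some $\theta\in(\varepsilon,1)$. At this $\theta$ both are at least $S/2$, so (15) gives $\tau_{\rm en}\ge cS$.

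To prove (12), take $\theta=b/\log d$ with $b>a$ fixed. Then $R(\theta)\asymp b\,d^{1/b}/\log d$. By $m(t)\sim t/2$ and (13),

$$
\ell^2\sim d\Big(\int_\varepsilon^\theta v_t\,dt\Big)^2\sim(\sqrt b-\sqrt a)^2\frac d{2\log d}.
$$

For $b>1$, the term containing $R$ is negligible in (14). For $a<b<1$, it is negligible in (15). Letting $b\to1$ from each side proves (12). ∎

### 3.3 Convergence comparisons

1. **Thresholds.** By Theorem 2, no scalar weight improves on the Langevin dynamics by more than a constant factor once $d\ge e^{2/\varepsilon}$. For energy-dependent weights, this already happens when $d\ge\varepsilon^{-2}e^{1/\varepsilon}$. Indeed, the first term in (11) is at least $\varepsilon e^{1/\varepsilon-1}$ for $\theta\le\varepsilon+\varepsilon^2$, and the second is at least $c\,d\varepsilon^3$ otherwise.

2. **The derivative-free dynamics.** Here $\nu$ is uniform. The test function $e^{2ix_1/q}e^{-F/\varepsilon}$ gives
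$$
\tau(\nu)\ge\frac{b_\varepsilon^{\,d}}{1+d/\varepsilon^2},\qquad b_\varepsilon=\frac{L\,Z_{\varepsilon/3}}{Z_\varepsilon Z_{\varepsilon/2}}\asymp\varepsilon^{-1/2}.
$$
Chebyshev's integral inequality shows that $b_\varepsilon>1$. At each fixed temperature, this dynamics is therefore exponentially slower than the Langevin dynamics as $d\to\infty$.

3. **The cost of isotropy.** Let each coordinate follow its own one-dimensional derivative-free dynamics. The mean quadratic variation is the same as under (2), and by (8) the relaxation constant is at most $L^2/16$; compare [8, Proposition 2]. The factor $\sqrt d$ is thus caused by using the same variance in all directions.

## 4 Two Further Lower Bounds

### 4.1 Contraction of the KL divergence

The rates stated in [6] for the $\chi^2$ and KL divergences have the same order. If the KL divergence is required to contract with prefactor one, the optimal rates separate.

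Let $\tau^{\rm KL}(\nu)$ be the least constant in $\operatorname{Ent}_{\pi_G}(u^2)\le2\tau^{\rm KL}(\nu)\,\mathcal D_\nu(u)$. By the entropy dissipation identity, it is also the least constant for which

$$
\mathrm{KL}(\rho_t\|\pi_G)\le e^{-2\varepsilon t/\tau^{\rm KL}(\nu)}\,\mathrm{KL}(\rho_0\|\pi_G)\qquad\text{for all }\rho_0\text{ and }t .
$$

**Proposition 1.** *If $d\ge3$ and $\varepsilon\le1/(2\log d)$, then $\inf_\nu\tau^{\rm KL}(\nu)\asymp d$, where $\nu$ ranges over smooth positive probability densities.*

*Proof.* With $z$ as in Section 3.1, put $\chi(x)=\min\{1,\frac6\pi\min_iz(x_i)\}$. This function is $2$-Lipschitz and vanishes on the cell boundaries. Hence the functions $u_k=\chi\mathbf 1_{Q_k}$ are Lipschitz, and $\sum_k\mathcal D_\nu(u_k)\le4$. Since $\pi_G(Q_k)=q^{-d}$, Jensen's inequality gives $\operatorname{Ent}_{\pi_G}(u_k^2)\ge\pi_G(u_k^2)\,d\log q$. Summing over $k$,

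$$
8\,\tau^{\rm KL}(\nu)\ge\pi_G(\chi^2)\,d\log q .
$$

The probability $p_\varepsilon(z<\pi/6)$ is at most $\frac13$, and also at most $C\varepsilon^{-1/2}e^{-3/(4\varepsilon)}\le C/d$. So $\pi_G(\chi=1)\ge c$, and the lower bound follows.

For the upper bound, we use Rothaus' inequality [10], $\operatorname{Ent}(u^2)\le\operatorname{Ent}((u-\bar u)^2)+2\operatorname{Var}(u)$, where $\bar u$ is the mean of $u$. On the circle it gives

$$
\operatorname{Ent}_{p_\varepsilon}(u^2)\le(e^{-1}+\tfrac12)(\operatorname{osc}u)^2\le\frac L4\int|u'|^2dx .
$$

Let $\nu^{(i)}$ be $\pi_G$ with its $i$th factor replaced by the uniform law, and let $\nu=d^{-1}\sum_i\nu^{(i)}$. Subadditivity of entropy yields

$$
\operatorname{Ent}_{\pi_G}(u^2)\le\frac{L^2}4\sum_i\nu^{(i)}(|\partial_iu|^2)\le\frac{L^2d}4\,\mathcal D_\nu(u).\qquad∎
$$

### 4.2 Slightly unequal wells

The polynomial bound in Theorem 3 uses the fact that the cells have the same mass at every temperature. Woodard, Schmidler and Huber [14] showed that tempering is slow when an important mode loses its mass on heating. The same mechanism obstructs all energy-dependent weights, even for an arbitrarily small separable perturbation of (3).

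Let $\zeta:\mathbb T\to[0,1]$ be smooth. Suppose it equals $0$ on the component of $\{V\le\frac12\}$ containing the origin, and $1$ on the other components.

**Proposition 2.** *Let $0<\delta\le1/(8d^2)$ and $\varepsilon=\delta/\log(qd)$. For the potential $\widetilde F=F+\delta\sum_i\zeta(x_i)$ and all large $d$,*

$$
\tau_{\rm en}\ge c\,q^d,\qquad \tau_{\rm sc}\le C .
$$

*Proof.* The coordinates are independent, and each has density at most $Cp_\varepsilon$. Since $\varepsilon\le d^{-2}$, the event $V(x_i)>\frac12$ has probability $o(1/d)$. Since $e^{-\delta/\varepsilon}=1/(qd)$, each coordinate lies outside $[-\pi/2,\pi/2]$ with probability $(1+o(1))(q-1)/(qd)$. Hence, as $d\to\infty$,

$$
\pi_G(Q_0)\to e^{-(q-1)/q},\qquad \pi_G(\widetilde F)\le Cd\varepsilon+d\delta\to0 .
$$

Theorem 1, with $\mu$ the point mass at the origin, gives $\tau_{\rm sc}\le Cd(\varepsilon+1/d)\le C$.

For the lower bound, let $u=\mathbf 1_{Q_0}\chi(\widetilde F)$, where $\chi$ equals $1$ below $\frac38$, vanishes above $\frac12$, and is linear in between. The two limits above give $\operatorname{Var}_{\pi_G}(u)\ge c$. On $Q_k\cap\{\widetilde F<\frac12\}$ we have $\widetilde F=F+\delta n(k)$, where $n(k)$ counts the nonzero entries of $k$. Since $|\nabla F|^2\le4F$,

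$$
\mathcal D_\nu(u)\le128\,\nu\big(Q_0\cap\{\tfrac38<\widetilde F<\tfrac12\}\big).
$$

Let $\omega$ be the density of the image under $F$ of Lebesgue measure on one cell. For $0<E<1$, the substitution $\sin^2x_i=Ey_i$ gives

$$
\omega(E)\propto E^{d/2-1}\int_{y_i\ge0,\ \sum y_i=1}\prod_iy_i^{-1/2}(1-Ey_i)^{-1/2}\,dy .
$$

Thus $(\log\omega)'\le2d$ on $[\frac14,\frac12]$. It follows that $\omega(E-\delta n(k))\ge e^{-1/4}\omega(E)$ for all $k$ and all $E\in[\frac38,\frac12]$.

If $\nu$ is a function of $\widetilde F$, the conditional probability of $Q_0$ at such an energy is

$$
\frac{\omega(E)}{\sum_k\omega(E-\delta n(k))}\le e^{1/4}q^{-d}.
$$

Hence $\mathcal D_\nu(u)\le Cq^{-d}$. ∎

## 5 Concluding remarks

With the mean noise level fixed, the best scalar adaptive diffusion is determined, up to a universal constant, by a balance between Langevin mixing and Wasserstein transport. For the potential (3) at low temperature, adaptive variance removes the Arrhenius factor but replaces it by a cost in the dimension. That cost is of order $\sqrt d$ for general scalar weights and $d/\log d$ for the energy-dependent weights of [6]. For the latter, a small perturbation can raise it to the number of modes.

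These results concern the linear, reversible dynamics (1) in continuous time. They do not cover nonreversible drifts, weights that depend on $\rho$, or discretization error. The factor $39$ in Theorem 1 has not been optimized.

## Appendix. A microcanonical estimate

We need a form of the classical equivalence of ensembles (see [15]) that is uniform down to zero temperature.

**Lemma 2.** *There is $d_0$ such that the following holds for all $d\ge d_0$ and $0<t\le1$. Under any positive density that is a function of the potential (3), the conditional density of $x_1$ given $F=d\,m(t)$ is at most $2p_t$.*

*Proof.* Under $p_t$, the variable $V/t$ has density

$$
b_t(y)=c_t\,e^{-y}y^{-1/2}(1-ty)^{-1/2},\qquad0<y<1/t .
$$

As $t\to0$, this converges pointwise to the Gamma$(\frac12)$ density $b_0$. By Scheffé's lemma, the family $\{b_t:0\le t\le1\}$ is compact in $L^1$. Consequently,

$$
\sup_t\sup_{|\xi|\ge\eta}|\hat b_t(\xi)|<1\qquad\text{for every }\eta>0 .
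$$

The third moments are uniformly bounded, and the variances $s_t^2$ are bounded below. Splitting the integral at $y=1/(2t)$ shows that

$$
\int b_t^{3/2}\le C+Ct^{-1}e^{-3/(4t)}\le C .
$$

By the Hausdorff–Young inequality, the functions $\hat b_t$ are uniformly bounded in $L^3$.

Apply Fourier inversion to $\hat b_t^{\,n}$. The region $|\xi|\ge\eta$ contributes an exponentially small amount, uniformly in $t$. On $|\xi|<\eta$, for small $\eta$, the second-order Taylor expansion is uniform in $t$. This gives the local central limit theorem

$$
s_t\sqrt{2\pi n}\;b_t^{*n}(y)=\exp\Big(-\frac{(y-n\,m(t)/t)^2}{2ns_t^2}\Big)+o(1), \tag{16}
$$

uniformly in $y$ and $t$ as $n\to\infty$.

The image of Lebesgue measure on $\mathbb T^n$ under $\sum_{i\le n}V(x_i)$ has density

$$
\Omega_n(E)=t^{-1}Z_t^n\,e^{E/t}\,b_t^{*n}(E/t),
$$

which is continuous for $n\ge3$. The conditional density in question is therefore

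$$
\frac{\Omega_{d-1}(E-V(x_1))}{\Omega_d(E)}=p_t(x_1)\,\frac{b_t^{*(d-1)}\big((E-V(x_1))/t\big)}{b_t^{*d}(E/t)},\qquad E=d\,m(t).
$$

By (16), the last ratio is at most $1+o(1)$, uniformly in $t$ and $x_1$. ∎
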